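# A Sharp Threshold for Efficient Robust Learning Using Noisy Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk minimization methods for noisy similar/dissimilar data divide by the class prior gap $\mu=\pi_+-\pi_-$, and they fail for balanced classes. This paper determines when that cost can be avoided. We consider $n$ examples, each compared with $c$ random others on average, and a class of VC dimension $d$ accessed through a risk minimization oracle. Statistically, $O(d)$ examples suffice. For learners making polynomially many oracle calls, we prove a sharp threshold at
$$\lambda:=\frac{c\,(1-\eta_S-\eta_D)^2}{1-(\eta_S-\eta_D)^2}=1,$$
where $\eta_S,\eta_D$ are the noise rates. Above it, $O(d)$ examples and one call suffice, without knowledge of the noise rates or priors. Below it, $\Theta(d/\mu^2)$ examples are necessary and sufficient, and for balanced classes no polynomial number suffices. The lower bound is unconditional. It rests on a new maximal inequality for sparse block models that holds everywhere below the Kesten–Stigum threshold.

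**Keywords:** Pairwise comparisons, label noise, oracle-efficient learning, Kesten–Stigum threshold

## 1. Introduction

Annotators can often say whether two examples belong together when they cannot name the class of either. One would like to train an ordinary classifier on such similar/dissimilar (SD) labels, using ordinary supervised learning tools.

Bao et al. (2018) and Shimada et al. (2021) do this by rewriting the classification risk in terms of pairs. Dan et al. (2021) handle noisy SD labels by loss correction. Maheshwara and Manwani (2022) propose RoLNiP, which uses the symmetric losses of Ghosh et al. (2015). For conditional noise, RoLNiP estimates the noise rates from pairs whose true SD label is certain.

All these methods attach the SD label to each member of a pair and minimize a pointwise loss. The signal that survives is proportional to $\pi_+-\pi_-$. Bao et al. (2022) avoid this loss of signal by fitting the product $f(x)f(x')$, but their objective is no longer a supervised learning problem. This leaves two questions. (a) Can a better reduction to supervised learning, possibly with many adaptive rounds, remove the dependence on the prior gap? (b) Can it do so without the noise rates?

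The answers depend on a feature of the RoLNiP experiments that its theory does not use. The pairs there are drawn at random from a fixed dataset, so one example may occur in several pairs. The comparisons then form a labeled stochastic block model. In the sparse balanced case, the graph alone reveals a correlated partition above the Kesten–Stigum threshold and not below it. This was conjectured by Heimlicher et al. (2012). See Lelarge et al. (2015) for impossibility, and Saade et al. (2015) and Stephan and Massoulié (2022) for algorithms.

These results do not settle the learning problem, because features carry information too. Using statistical physics methods, Duranthon and Zdeborová (2023) find that a linear classifier on Gaussian features can be recovered below the threshold. Indeed, the statistical threshold disappears for every VC class (Section 2.3). We show that it returns, at the same location, as a computational threshold.

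#### Our Contributions:

1. We determine the worst-case number of examples needed to learn a realizable classifier to a fixed small error. For $|\mu|\le 1/4$, it is as follows.

   | | $\lambda<1$ | $\lambda>1$ |
   |---|---|---|
   | Unrestricted learners | $O(d)$ | $O(d)$ |
   | Polynomially many oracle calls | $\Theta(d/\mu^2)$ | $O(d)$ |

   When $1/\mu^2$ is superpolynomial in $d$ or infinite, the lower bound says that no polynomial number of examples suffices. Both upper bounds in the last row use one call, need neither noise rates nor priors, and also hold agnostically (Theorem 3). The lower bound is our main result (Theorem 8).

2. We prove that when $\lambda<1$, polynomially many unit vectors, chosen after seeing all comparisons, have expected maximum inner product at most $C|\mu|\sqrt n+n^{o(1)}$ with the labels (Theorem 4). For $\mu=0$, impossibility of reconstruction gives $o(\sqrt n)$ for one vector, and the second moment method gives $O(n^{1/4})$.

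3. We show that the same threshold governs low-degree methods for sparse linear classifiers (Theorem 10).

## 2. Learning with Pairwise Comparisons on a Pool of Examples

### 2.1 Noisy SD Labels

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. on $\mathcal X\times\{\pm1\}$, with $\mu=\mathbb Ey=\pi_+-\pi_-$. Each pair $\{u,v\}$ is annotated independently with probability $c/n$. Its SD label $y_uy_v$ is flipped independently, with probability $\eta_S$ if it is $+1$ and $\eta_D$ if it is $-1$. Let $T_{uv}$ be the result, with $T_{uv}=0$ for pairs that are not annotated. The learner sees the features and $T$.

Put $a=\eta_D-\eta_S$ and $b=1-\eta_S-\eta_D$, so that $\lambda=cb^2/(1-a^2)$. Given the examples,
$$P(T_{uv}=t)=\frac{c}{2n}\bigl(1+t(a+by_uy_v)\bigr),\qquad t=\pm1.\tag{1}$$

We fix $\kappa\in(0,1/2)$ and assume throughout that
$$\kappa\le c\le1/\kappa,\qquad b\ge\kappa,\qquad|\mu|\le1-\kappa .$$
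Since $|a|+b\le1$, we also have $1-a^2\ge\kappa$. The letter $C$ denotes constants that depend only on $\kappa$ and on any subscripts shown. Vector norms are Euclidean.

SD labels cannot name the two classes. We therefore measure error up to a global sign:
$$\operatorname{err}(f)=\tfrac12\bigl(1-|\mathbb E\,yf(x)|\bigr).$$

### 2.2 Risk Minimization Oracles

Let $\mathcal F=-\mathcal F$ be a class of $\pm1$-valued classifiers with VC dimension at most $d$. An *ERM oracle* takes a finitely supported $w:\mathcal X\to\mathbb R$ and returns some $f\in\mathcal F$ maximizing $\langle w,f\rangle=\sum_xw(x)f(x)$. This is a standard model of reduction to supervised learning; see, for example, Hazan and Koren (2016).

Every pointwise loss is affine in $f(x)\in\{\pm1\}$. So minimizing any weighted, corrected or symmetric pointwise loss over $\mathcal F$ is one oracle call. Boosting, self-training and alternating minimization are sequences of calls.

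### 2.3 What Is Possible If Efficiency Is Ignored?

The following benchmark uses the product model of Bao et al. (2022).

**Proposition 1.** *Suppose that $y=h(x)$ for some $h\in\mathcal F$, and that $a$ is known. For every $\lambda$, some estimator has $\operatorname{err}(\hat f)\le C_\delta\sqrt{d/n}$ with probability $1-\delta$.*

**Proof.** The comparison graph is independent of the examples and has $\Omega(n)$ isolated edges with probability $1-o(1)$. These edges give i.i.d. annotated pairs. Maximize the average of $(T_{uv}-a)f(x_u)f(x_v)$ over them. Its expectation is $b(\mathbb E\,yf)^2$, and the products form a class of VC dimension $O(d)$. The VC inequality gives $(\mathbb E\,y\hat f)^2\ge1-C_\delta\sqrt{d/n}$. ∎

This objective is quadratic in $f$, so it is not an oracle call.

## 3. Robust Learning Above the Threshold

Our learner converts SD labels with unknown conditional noise into pointwise labels with uniform noise. It first needs a rough partition of part of the pool.

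### 3.1 Finding a Rough Partition

We use self-avoiding walks (Massoulié, 2014; Mossel et al., 2018), evaluated by color coding as in Hopkins and Steurer (2017). The technique is known. We give a version that tolerates unknown parameters.

**Lemma 2.** *Fix $y\in\{\pm1\}^m$. Let $W$ be a symmetric matrix with zero diagonal and independent entries above it. Suppose that for some $\beta>0$,*
$$\frac\beta m\le y_uy_v\mathbb EW_{uv}\le\frac{2\beta}m\quad(u\ne v),\qquad\sum_v\mathbb EW_{uv}^2\le\zeta\beta^2,\qquad\zeta=\frac1{1+\kappa/2}.$$
*A randomized polynomial-time algorithm, given $W$ and $\kappa$, computes a matrix $\hat H$ with the following property. For every $\delta>0$ there is $g=g(\kappa,\delta)>0$ such that, for large $m$, with probability $1-\delta$ some nonzero row $\xi$ of $\hat H$ satisfies $|\langle\xi,y\rangle|\ge g\sqrt m\|\xi\|$.*

**Proof.** Let $\ell=\lceil\log m/\log(1/\zeta)\rceil$. Let $H_{uv}$ be the sum of $\prod_{e\in p}W_e$ over simple paths $p$ of length $\ell$ from $u$ to $v$. Replacing $W_{uv}$ by $y_uy_vW_{uv}$, we may assume $y=\mathbf 1$.

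*First moment.* Let $B$ be $\mathbb EW$ with its diagonal set to $\beta/m$, and let $\varrho\in[\beta,2\beta]$ be its Perron eigenvalue. The entries of the Perron vector differ by a factor of at most 2. Hence, for $k\ge1$, the row sums of $B^k$ lie in $[\varrho^k/2,2\varrho^k]$, and its entries are at most $4\varrho^k/m$. Walks of length $\ell$ that repeat a vertex thus have total $B$-weight $O(\ell^2\varrho^\ell)$. So $\mathbb E\,\mathbf 1^\top H\mathbf 1\ge m\varrho^\ell/3$.

*Second moments.* Consider paths $p,p'$ whose $s$ common edges form $j$ maximal segments. There are at most $(2\ell^3)^j$ patterns for the lengths, positions and relative directions of the segments. Call a maximal run of the other edges of $p'$ a gap.

Fix a pattern, and suppose that $i$ gaps have both ends determined by $p$. Sum first over $p'$, using the entrywise bound for these gaps and the row sum bound for the others. Then sum over $p$ using row sums. The pattern contributes at most
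$$C^{j+1}m^{1-i}\varrho^{2\ell}\zeta^s.\tag{2}$$

Only pairs with $j\ge1$ contribute to the variance of $\mathbf 1^\top H\mathbf 1$, and for them $i=j-1$. The variance is therefore $O(\ell^3m\varrho^{2\ell})$.

In $\mathbb E\|H\|_F^2$ the two paths share their endpoints. All gaps then have fixed ends, and $j\le i+1$. There are three cases.

- If $i=0$, then $p=p'$, and $m\zeta^\ell\le1$.
- If $i=1$, the common edges form an initial and a final segment, so there are at most $s+1$ patterns for each $s$.
- The patterns with $i\ge2$ contribute $O(\ell^9\varrho^{2\ell}/m)$ in total.

By (2), $\mathbb E\|H\|_F^2\le C\varrho^{2\ell}$.

*Computation.* Color the vertices at random with $\ell+1$ colors. A path receives distinct colors with probability $q\ge e^{-\ell-1}$. Dynamic programming over sets of colors sums over such paths in time $2^\ell\operatorname{poly}(m)$. Divide the result by $q$, and average over $\lceil m/q^2\rceil$ colorings to obtain $\hat H$. Every pair of paths contributes nonnegatively to the second moment, so $\mathbb E\|\hat H-H\|_F^2\le\mathbb E\|H\|_F^2/m$.

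By the Chebyshev and Markov inequalities, with probability $1-\delta$ we have $\mathbf 1^\top\hat H\mathbf 1\ge m\varrho^\ell/4$ and $\|\hat H\|_F\le C_\delta\varrho^\ell$. The row norms sum to at most $\sqrt m\|\hat H\|_F$, so some row is as required. ∎

### 3.2 Converting SD Label Noise into Uniform Label Noise

Let $\alpha=\kappa^2/32$. Split $[n]$ into fixed sets $R,U,V$ with $|U|=|V|=\lfloor\alpha n\rfloor$, and let $m=|R|$. A bar denotes an average over $R$. Two examples are *partners* if their pair is annotated.

> **Algorithm 1: Relabeling Algorithm**
>
> **Input:** $T$, $\kappa$, and a mode (basic or full).
>
> 1. For each $u\in R$, choose a uniformly random partner $v\in U$ and set $\sigma^0_u=T_{uv}$. Use a random sign if there is none. In basic mode, set $\sigma=\sigma^0$ and go to step 5.
> 2. Hold out each annotated pair inside $R$ with probability $\alpha$. Call the other annotated pairs inside $R$ training pairs.
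> 3. For each $a'\in\alpha\mathbb Z\cap[-1,1]$, set $W_{uv}=T_{uv}-a'$ on training pairs and $W_{uv}=0$ elsewhere, and compute $\hat H$. The candidates are $\sigma^0$ and all sign vectors obtained by thresholding a row of one of these matrices.
> 4. Choose the candidate $\sigma$ that maximizes $\sum T_{uv}(\sigma_u-\bar\sigma)(\sigma_v-\bar\sigma)$, summed over held-out pairs.
> 5. For each $v\in V$, choose a uniformly random partner $u\in R$, and draw $\hat y_v\in\{\pm1\}$ with mean $T_{uv}(\sigma_u-\bar\sigma)/2$. Use a random sign if there is none.
>
> **Output:** $(x_v,\hat y_v)_{v\in V}$.

**Theorem 3.** *Given $\sigma$ and the examples in $R\cup U$, the triples $(x_v,y_v,\hat y_v)$, $v\in V$, are i.i.d., and $\mathbb E[\hat y_v\mid x_v,y_v]=\theta y_v$ for a number $\theta$. For every $\delta>0$ there are $\theta_0>0$ and $n_0$, depending only on $\kappa$ and $\delta$, such that each of the following holds with probability $1-\delta$.*

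*(a) In full mode, if $\lambda\ge1+\kappa$ and $n\ge n_0$, then $|\theta|\ge\theta_0$.*

*(b) In basic mode, for any $\lambda$, if $n\mu^2\ge n_0$, then $|\theta|\ge\theta_0|\mu|$.*

*With probability $1-2\delta$, one ERM call on the output returns $\hat f$ such that $\operatorname{err}(\hat f)-\inf_{\mathcal F}\operatorname{err}$ is at most $C_\delta\sqrt{d/n}$ in case (a), and at most $C_\delta\sqrt{d/(n\mu^2)}$ in case (b).*

**Proof.** Steps 1–4 do not involve $V$, and step 5 uses disjoint sets of pairs for different $v$. This gives independence.

Write $\gamma(\sigma)=\overline{\sigma y}-\bar\sigma\bar y$. An example in $V$ has a partner in $R$ with probability $\rho\ge1/C$, and the chosen partner is uniform in $R$. By (1),
$$\mathbb E[\hat y_v\mid x_v,y_v]=\frac\rho{2m}\sum_{u\in R}(a+by_uy_v)(\sigma_u-\bar\sigma)=\frac{\rho b}2\gamma(\sigma)\,y_v .$$
Centering has removed the unknown $a$. It remains to bound $|\gamma(\sigma)|$ from below.

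*(b)* Given the labels in $U$, the pairs $(y_u,\sigma_u^0)$ are i.i.d. Their covariance is $\rho'b(1-\mu^2)$ times the average label in $U$, where $\rho'\ge1/C$ is the probability of having a partner in $U$. By Chebyshev's inequality, with probability $1-\delta/2$,
$$\bigl|\gamma(\sigma^0)-\rho'b\mu(1-\mu^2)\bigr|\le C_\delta/\sqrt n.\tag{3}$$
This proves (b).

*(a)* Condition on labels with $|\bar y|\le\alpha$, and take a grid point with $|a'-a|\le\alpha$. Put $c'=(1-\alpha)cm/n\ge(1-3\alpha)c$. Then
$$y_uy_v\mathbb EW_{uv}=\tfrac{c'}m\bigl(b+(a-a')y_uy_v\bigr),\qquad\mathbb EW_{uv}^2=\tfrac{c'}m\bigl(1-a^2+(a-a')^2-2a'by_uy_v\bigr).$$
The second moments have row sums at most $c'(1-a^2+3\alpha)$. Moreover,
$$\frac{c'(b-\alpha)^2}{1-a^2+3\alpha}\ge\lambda\Bigl(1-\frac{8\alpha}\kappa\Bigr)\ge1+\frac\kappa2 .$$
So Lemma 2 applies with $\beta=c'(b-\alpha)$ and failure probability $\delta/2$.

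Scale the row it provides so that $\|\xi\|^2=m$. Clipping $\xi$ to $[-2/g,2/g]$ changes $\langle\xi,y\rangle$ by at most $gm/2$. The clipped vector is $2/g$ times the average of $\operatorname{sign}(\xi-t)$ over $t\in[-2/g,2/g]$. Hence some candidate has $|\overline{\sigma y}|\ge g^2/4$.

Let $\mu_0=\min(\alpha,g^2/8)/2$. If $|\mu|\le\mu_0$, then $|\bar y|\le2\mu_0$ with probability $1-o(1)$, and this candidate has $|\gamma|\ge g^2/8$. If $|\mu|>\mu_0$, then (3) bounds $|\gamma(\sigma^0)|$ below by a positive constant. Either way, a good candidate exists.

Now condition on the labels, the candidates and the training pairs. With probability $1-o(1)$ there are $O(n)$ training pairs. Each other pair in $R$ is annotated and held out independently, with a common probability $p'=\Theta(1/n)$. The score in step 4 thus has mean $\frac12p'bm^2\gamma(\sigma)^2+O(1)$. By Bernstein's inequality, all $O(n^2)$ scores are within $n^{2/3}$ of their means with probability $1-o(1)$. So step 4 maximizes $\gamma^2$ up to $o(1)$, which proves (a).

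Finally, $\mathbb E\,\hat yf(x)=\theta\,\mathbb E\,yf(x)$ and $\mathcal F=-\mathcal F$. The VC inequality gives
$$|\theta|\,|\mathbb E\,y\hat f|\ge|\theta|\sup_{f\in\mathcal F}|\mathbb E\,yf|-C_\delta\sqrt{d/n}.\qquad∎$$

Up to a global sign, the output has uniform label noise of rate $(1-|\theta|)/2$. Any learner that tolerates such noise can replace the ERM call. This includes minimization of the symmetric losses used in RoLNiP.

## 4. Correlations with the Labels Below the Threshold

A learner can build its oracle queries from the comparisons, using arbitrary weights on arbitrary subsets of the pool. The next theorem bounds how well all these queries can correlate with $y=(y_1,\dots,y_n)$.

**Theorem 4.** *Let $\lambda\le1-\kappa$, and fix $A,\varepsilon>0$. For all large $n$, uniformly in $\mu$, the following holds. If $w_1,\dots,w_q\in\mathbb R^n$ are functions of $T$ with $\|w_j\|\le1$ and $q\le n^A$, then*
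$$\mathbb E\max_j|\langle w_j,y\rangle|\le C|\mu|\sqrt n+n^\varepsilon,$$
*where $C$ depends only on $\kappa$.*

The vector $\mathbf 1/\sqrt n$ shows that the first term is needed.

The closest results we know concern the dense Sherrington–Kirkpatrick model, whose covariance matrix has bounded norm at high temperature (El Alaoui and Gaitonde, 2024; Brennecke et al., 2024). Here we need a sparse graph, a biased prior and moments of every order. We use a graphical expansion in the tradition of Aizenman et al. (1987), together with Mayer's inclusion–exclusion for disjoint components.

### 4.1 A Second Moment Bound

Let $Q$ be the law under which the $T_{uv}$ are independent and $Q(T_{uv}=\pm1)=\frac c{2n}(1\pm a)$. Put $J_{uv}=bT_{uv}/(1+aT_{uv})$. Then
$$|J_{uv}|\le1,\qquad\mathbb E_QJ_{uv}=0,\qquad\mathbb E_QJ_{uv}^2=\lambda/n.\tag{4}$$
By (1), $\mathbb E\,\phi(T,y)=\mathbb E_Q\mathbb E_y[L\phi]$ for every $\phi$. Here $L=\prod_{u<v}(1+J_{uv}y_uy_v)$, and $\mathbb E_y$ averages over i.i.d. signs of mean $\mu$. Define the tensor $M_k=\mathbb E_y[L\,y^{\otimes k}]$.

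A *marked graph* $\Gamma$ consists of a set $F$ of edges on $[n]$ and an indexed list of *marks* $v_i\in[n]$, which may coincide. Its vertices are the marks and the endpoints of its edges. A vertex is *odd* if its degree plus its number of marks is odd. Let $o(\Gamma)$ be the number of odd vertices, and put
$$\operatorname{wt}(\Gamma)=\mu^{o(\Gamma)}\prod_{e\in F}J_e,$$
with the convention $0^0=1$.

Expanding $L$ shows that $M_k(v_1,\dots,v_k)$ is the sum of $\operatorname{wt}(\Gamma)$ over graphs with these marks. Different edge sets give orthogonal terms under $Q$. Thus $\mathbb E_Q\|M_k\|_F^2=G_k(\lambda)$, where
$$G_k(s)=\sum_{\Gamma\text{ with }k\text{ marks}}(s/n)^{|F|}\mu^{2o(\Gamma)}.$$

**Lemma 5.** *For all $k\ge0$ and $0\le s\le1-\kappa/2$,*
$$G_k(s)\le C(Cnk)^{k/2}e^{Cn\mu^4}.\tag{5}$$
*Consequently, for any $q$ vectors $w_j(T)$ of norm at most 1,*
$$\mathbb E\max_j|\langle w_j,y\rangle|\le C\bigl(n(1+n\mu^4+\log q)\bigr)^{1/4}.\tag{6}$$

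**Proof.** Let $\sigma_u$ be i.i.d. signs of mean $\mu^2$, and let $S=\sum_u\sigma_u$. Then
$$G_k(s)=\mathbb E\Bigl[S^k\prod_{u<v}\bigl(1+\tfrac sn\sigma_u\sigma_v\bigr)\Bigr]\le\mathbb E\,|S|^ke^{sS^2/2n}\le(Cnk)^{k/2}\,\mathbb E\,e^{s'S^2/2n},$$
where $s'=1-\kappa/4$. For an independent standard Gaussian $Z$, Hoeffding's lemma gives
$$\mathbb E\,e^{s'S^2/2n}=\mathbb E\,e^{ZS\sqrt{s'/n}}\le\mathbb E\,e^{Z\mu^2\sqrt{s'n}+s'Z^2/2}\le Ce^{Cn\mu^4}.$$
This proves (5).

For even $k$, we have $\mathbb E\langle w_j,y\rangle^k=\mathbb E_Q\langle M_k,w_j^{\otimes k}\rangle\le G_k(\lambda)^{1/2}$. So the left side of (6) is at most $(qG_k(\lambda)^{1/2})^{1/k}$. Take the least even $k\ge1+n\mu^4+\log q$. ∎

Inequality (6) proves Theorem 4 when $n\mu^4\ge1+A\log n$. For the rest of this section, we assume
$$n\mu^4\le1+A\log n,\tag{7}$$
and we set $D=\lceil\log^2n\rceil$.

### 4.2 Counting Overlapping Graphs

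For a tuple $(\Gamma_1,\dots,\Gamma_N)$ of marked graphs, let $H$ be their union and let $o=\sum_io(\Gamma_i)$. Define the *mass* of the tuple as $(\lambda/n)^{|E(H)|}|\mu|^o$.

By (4), $|\mathbb E_Q\prod_i\operatorname{wt}(\Gamma_i)|$ is at most the mass. The expectation vanishes unless every edge of $H$ lies in at least two of the graphs.

**Lemma 6.** *Fix $N$. Consider $N$-tuples of possibly empty marked graphs, each with at most $D$ edges, whose numbers of marks are prescribed and sum to at most $N$. For large $n$:*

*(i) the tuples for which $H$ is connected and has a cycle have total mass at most $C_N$;*

*(ii) for $s\in\{0,2,4\}$, the tuples for which $H$ is a tree and $o\ge s$ have total mass at most $C_Nn|\mu|^s$.*

**Proof.** Fix $o$, and suppose that $H$ is connected with $v$ vertices and $v-1+r$ edges. Choose a spanning tree. List the marks, the odd vertices of each $\Gamma_i$, and the endpoints of the $r$ edges outside the tree. This list has at most $N+o+2r$ entries.

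Every leaf of the tree is listed. Indeed, a leaf that meets no extra edge has degree one in some $\Gamma_i$, where it must be marked or odd. If $v=1$, the only vertex is marked.

We can therefore build the tree by joining each listed vertex in turn to the part already built. Each step needs an attachment point and a path length, giving at most $v^2$ choices. The vertex names give at most $n^v$ choices in all.

There are at most $N^o$ ways to assign the odd entries to the graphs. The parity of every degree in $\Gamma_i$ is then known. Hence the edge set of $\Gamma_i$ lies in a given coset of the cycle space of $H$, which has $2^r$ elements. The total mass for these $v,o,r$ is at most
$$n^vv^{2(N+o+2r)}N^o2^{Nr}(\lambda/n)^{v-1+r}|\mu|^o\le n\lambda^{v-1}v^{2N}\bigl(Nv^2|\mu|\bigr)^o\bigl(2^Nv^4/n\bigr)^r.$$
By (7) and $v\le ND+1$, both expressions in parentheses on the right are at most $1/2$ for large $n$. For (i), sum over $r\ge1$ and $o\ge0$. For (ii), take $r=0$ and sum over $o\ge s$. The remaining sum over $v$ converges because $\lambda\le1-\kappa$. ∎

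The number of graphs affects only the polynomial factor in $v$. This is why the condition $\lambda<1$ controls moments of every order.

### 4.3 Bounding the Higher Moments

Define $\psi=\psi(T)\in\mathbb R^n$ by letting $\psi_v$ be the sum of $\operatorname{wt}(\Gamma)$ over connected graphs with at most $D$ edges and a single mark, placed at $v$. This vector plays the role of the posterior mean.

Each such graph has an odd vertex, by parity. Graphs marked at the same vertex have a connected union. So Lemma 6 gives
$$\mathbb E_Q\|\psi\|^2\le C(1+n\mu^2),\qquad\mathbb E_Q\|\psi\|^{2i}\le n^{i-1}\sum_v\mathbb E_Q\psi_v^{2i}\le C_in^i.\tag{8}$$

**Lemma 7.** *There is $B=B(\kappa,A)$ such that, for every fixed even $k$, all large $n$, and every $w(T)$ with $\|w\|\le1$,*
$$\mathbb E\langle w,y-\psi\rangle^k\le n^B.$$

**Proof.** *Step 1: truncation.* A graph with $k$ marks splits uniquely into vertex-disjoint *pieces* $\Gamma_0,\Gamma_1,\dots,\Gamma_j$. The pieces $\Gamma_1,\dots,\Gamma_j$ are the components that carry marks, and they induce a partition of $[k]$. The piece $\Gamma_0$ is the union of all other components and may be empty. Weights multiply over pieces.

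Let $\tilde M_k$ keep the terms of $M_k$ in which each piece has at most $D$ edges. Every omitted graph has more than $D$ edges. By orthogonality, (5) and (7),
$$\mathbb E_Q\|M_k-\tilde M_k\|_F^2\le\Bigl(\frac{1-\kappa}{1-\kappa/2}\Bigr)^DG_k(1-\kappa/2)=n^{-\omega(1)}.\tag{9}$$

*Step 2: factorization.* Let $\iota_{ii'}$ indicate that $\Gamma_i$ and $\Gamma_{i'}$ share a vertex. The indicator that all pieces are disjoint is
$$\prod_{i<i'}(1-\iota_{ii'})=\sum_{\mathcal G}(-1)^{|E(\mathcal G)|}\prod_{ii'\in E(\mathcal G)}\iota_{ii'},$$
where $\mathcal G$ ranges over graphs on $\{0,\dots,j\}$.

For a fixed partition and a fixed $\mathcal G$, the sum over pieces factorizes over the components $K$ of $\mathcal G$. The factor for $K$ is the tensor
$$X_K=\sum_{(\Gamma_i)_{i\in K}}\ \prod_{i\in K}\operatorname{wt}(\Gamma_i)\prod_{ii'\in E(K)}\iota_{ii'},$$
indexed by the positions of the marks belonging to $K$. Thus $\tilde M_k$ is a signed sum of at most $C_k$ tensor products.

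Call the factor with $0\in K$ the *root*. Every other factor either equals $\psi$ or has order at least two. Let $M'_k$ collect the products in which all non-root factors have order at least two. Choosing which marks form the factors $\psi$, we obtain
$$\langle\tilde M_k,w^{\otimes k}\rangle=\sum_{i=0}^k\binom ki\langle\psi,w\rangle^{k-i}\langle M_i',w^{\otimes i}\rangle.$$
This holds for every order $k\ge0$, so binomial inversion gives
$$\mathbb E_y\bigl[L\langle w,y-\psi\rangle^k\bigr]=\langle M_k',w^{\otimes k}\rangle+\sum_{i=0}^k\binom ki(-\langle\psi,w\rangle)^{k-i}\langle M_i-\tilde M_i,w^{\otimes i}\rangle.\tag{10}$$
By (8), (9) and the Cauchy–Schwarz inequality, the last sum has $Q$-expectation $o(1)$.

*Step 3: non-root factors.* Let $X$ be a non-root factor of order $i\ge2$, viewed as an $n\times n^{i-1}$ matrix. Then $|\langle X,w^{\otimes i}\rangle|\le\|X\|_{\rm op}$.

Expand $\operatorname{tr}\bigl[(XX^\top)^k\bigr]$ as a sum over tuples of pieces. The pieces within each copy of $X$ have a connected union, and consecutive copies share a marked vertex. So the whole union is connected, and Lemma 6 gives
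$$\mathbb E_Q\|X\|_{\rm op}^{2k}\le\mathbb E_Q\operatorname{tr}\bigl[(XX^\top)^k\bigr]\le C_kn.\tag{11}$$

*Step 4: the root.* Let $X$ be the root factor. Expand $\|X\|_F^2$ using two copies of $X$ with the same marks. Let $\Gamma_0,\Gamma_0'$ be their unmarked pieces. Consider a tuple with nonzero expectation, and a component of its union that is a tree. We claim that this tree contains edges of both $\Gamma_0$ and $\Gamma_0'$.

- Suppose it contains a mark. In each copy, a chain of intersecting connected pieces leads from that mark to the unmarked piece. The chain lies in the tree, which proves the claim.
- Suppose it contains no mark. Then it meets no piece other than $\Gamma_0,\Gamma_0'$. Each of its edges is covered twice, so it lies in both.

A forest with an edge has at least two leaves. Hence every tree component contributes at least 4 to $o$.

A tuple is determined by its restrictions to the components of its union, and masses multiply over components. At most $k$ components carry marks, and by Lemma 6 each contributes a factor of at most $C_k(1+n\mu^4)$. The unmarked components form an unordered set and involve only two graphs. By Lemma 6 with $N=2$, the sum over such sets is at most $\exp(C(1+n\mu^4))$, where $C$ does not depend on $k$. Therefore
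$$\mathbb E_Q\|X\|_F^2\le C_k(1+n\mu^4)^ke^{Cn\mu^4}.\tag{12}$$

*Step 5: combining the factors.* Each product in $M_k'$ has one root and at most $k/2$ other factors. Apply Hölder's inequality, with exponent 2 for the root and $2k$ for the others. By (10)–(12),
$$\mathbb E\langle w,y-\psi\rangle^k\le C_kn^{1/4}(1+n\mu^4)^{k/2}e^{Cn\mu^4}+o(1).$$
By (7), this is at most $n^{1+CA}$ for large $n$. ∎

**Proof of Theorem 4.** We may assume (7). Choose an even $k\ge2(A+B)/\varepsilon$. Lemma 7 gives
$$\mathbb E\max_j|\langle w_j,y-\psi\rangle|\le n^{(A+B)/k}\le n^{\varepsilon/2}.\tag{13}$$
It remains to bound $\mathbb E\|\psi\|$.

If $n\mu^4\le1$, then (5), (8) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\psi\|=\mathbb E_Q[M_0\|\psi\|]\le C(1+|\mu|\sqrt n).$$

If $n\mu^4>1$, take $w=\psi/\|\psi\|$, with $w=0$ when $\psi=0$. Then $\|\psi\|\le|\langle w,y\rangle|+|\langle w,y-\psi\rangle|$. Applying (6) and (13) to this one vector gives $\mathbb E\|\psi\|\le C|\mu|\sqrt n+n^{\varepsilon/2}$. ∎

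## 5. Limits of Risk Minimization Below the Threshold

We now show that when $\lambda<1$, polynomially many oracle calls save at most a constant factor in examples over the single call of Theorem 3(b).

**Theorem 8.** *Let $\lambda\le1-\kappa$. There is $c_0>0$, depending only on $\kappa$, such that the following holds for every $A\ge1$, all large $d$, and all $|\mu|\le1/4$.*

*There is a random class $\mathcal F$ of VC dimension at most $d$ on a finite set, with an ERM oracle and a target $h\in\mathcal F$. The feature $x$ is uniform, $y=h(x)$, and the prior gap is $\mu\pm2^{-\Omega(d)}$ with probability $1-o(1)$. If*
$$n\le d^A\qquad\text{and}\qquad n\mu^2\le c_0d,$$
*then every learner making at most $d^A$ oracle calls has $\operatorname{err}(\hat f)\ge1/3$ with probability at least $0.9$.*

*The learner may know $c,\eta_S,\eta_D,\mu$ and the feature distribution. It may use unlimited computation and output any classifier.*

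We hide the target among decoys that win every query not already correlated with it. Let $r=\lfloor d/30\rfloor$ and $\mathcal X=\{1,\dots,2^r\}$.

By Carathéodory's theorem, there is a random pair $g_1,g_2\in\{\pm1\}^{\mathcal X}$ with at most $2^{4r+4}$ possible values, whose $2^{r+1}$ coordinates are 4-wise independent with mean $\mu$. Form a classifier by choosing one of these values, cutting $\mathcal X$ into at most $3r$ intervals, and using one of $g_1,g_2,+1,-1$ on each interval. Let $\mathcal F_0$ consist of all such classifiers and their negatives.

Let $h$ have i.i.d. entries of mean $\mu$, and set $\mathcal F=\mathcal F_0\cup\{h,-h\}$. The claim about the prior gap follows from Hoeffding's inequality. On $30r$ points, $\mathcal F$ realizes at most
$$2\cdot2^{4r+4}\cdot4^{3r}(10e)^{3r}+2<2^{30r}$$
patterns, so its VC dimension is at most $d$. The oracle breaks ties by a fixed order on $\mathcal F_0$, followed by $\pm h$.

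We split each query as in Montgomery-Smith's (1990) analysis of Rademacher sums. Let $S$ index the $r$ largest values of $|w(x)|$. Let $w'$ equal $\operatorname{sign}(w)\in\{\pm1\}$ on $S$ and zero elsewhere. Let $w''$ equal $w$ outside $S$ and zero on $S$.

**Lemma 9.** *If $|\langle u,h-\mu\mathbf 1\rangle|\le\frac{\sqrt r}4\|u\|$ for both $u=w'$ and $u=w''$, then $|\langle w,h\rangle|\le\max_{f\in\mathcal F_0}\langle w,f\rangle$.*

**Proof.** By symmetry, it suffices to bound $\langle w,h\rangle$. Put $\omega=\min_S|w|$ and $Y=\sum_S|w|+\mu\sum_xw''(x)$.

We have $\langle w',h\rangle\le|\mu|r+r/4\le r/2$. So $h$ disagrees with $w'$ on at least $r/4$ points of $S$, and
$$\langle w,h\rangle\le Y-\frac{r\omega}2+\frac{\sqrt r}4\|w''\|.$$
The classifier equal to $w'$ on $S$ and to $g_1$ elsewhere lies in $\mathcal F_0$, and its expected inner product with $w$ is $Y$. This settles the case $\|w''\|\le2\sqrt r\,\omega$.

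Otherwise, $w''(x)^2<\|w''\|^2/(4r)$ for every $x$. We can then cut $\mathcal X$ greedily into $r$ intervals $I$, each with $\|w''_I\|^2\ge3\|w''\|^2/(4r)$. On each interval, use whichever of $g_1,g_2$ has the larger inner product with $w_I''$. Then overwrite $S$ by $w'$. The result lies in $\mathcal F_0$, and its expected inner product with $w$ is
$$Y+\sum_I\mathbb E|Z_I|,\qquad Z_I=\tfrac12\langle w_I'',g_1-g_2\rangle.$$

The entries of $(g_1-g_2)/2$ are symmetric, with second and fourth moments equal to $(1-\mu^2)/2\ge1/3$. By 4-wise independence, $\mathbb EZ_I^4\le3(\mathbb EZ_I^2)^2$. Hölder's inequality then gives
$$\mathbb E|Z_I|\ge(\mathbb EZ_I^2/3)^{1/2}\ge\|w_I''\|/3.$$
The sum over $I$ is at least $\sqrt{r/12}\,\|w''\|\ge\frac{\sqrt r}4\|w''\|$. ∎

**Proof of Theorem 8.** Simulate the learner on the same data and random bits, but answer its calls using only $\mathcal F_0$. Stop after $d^A$ calls. Normalizing the nonzero vectors $w',w''$ of these calls gives at most $2d^A$ unit vectors $u_j$. By Lemma 9 and induction on the calls, the simulation agrees with the real run whenever
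$$\max_j|\langle u_j,h-\mu\mathbf 1\rangle|\le\sqrt r/4.\tag{14}$$

The points $x_1,\dots,x_n$ are distinct with probability at least $1-n^22^{-r}$. Condition on distinct points and on the learner's random bits. The labels $y_i$ are then i.i.d. with mean $\mu$, and the $u_j$ are functions of $T$. The values of $h$ outside the pool are independent of $(y,T)$.

We split each inner product in (14) into two parts.

- Outside the pool, Hoeffding's inequality bounds the expected maximum by $O(\sqrt{A\log d})$.
- On the pool, the expected maximum is at most $C|\mu|\sqrt n+d^{1/4}$. For $n\ge\sqrt d$, this is Theorem 4 with exponent $2A+1$ and $\varepsilon=1/(4A)$; centering adds at most $|\mu|\sqrt n$. For $n<\sqrt d$, it follows from the Cauchy–Schwarz inequality.

The left side of (14) thus has expectation at most $C\sqrt{c_0d}+o(\sqrt d)$. For small $c_0$, Markov's inequality shows that (14) holds with probability at least $0.95$.

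The simulated output is independent of the values of $h$ outside the pool. With probability $1-o(1)$, its correlation with $h$ is therefore at most $|\mu|+o(1)$ in absolute value. Its error is then at least $3/8-o(1)$. ∎

The isolated edges of the comparison graph supply $\Omega(n)$ independent pairs. So Theorem 8 also applies to the usual model of i.i.d. pairs, even without noise. In that model, every efficient general reduction to supervised learning must pay the factor $1/(\pi_+-\pi_-)^2$ in sample size.

## 6. Analysis of Sparse Linear Classifiers

The class in Theorem 8 is a worst case. Here we give evidence that the threshold also matters for an explicit class.

Let $x\sim N(0,I_p)$ and $y=\operatorname{sign}\langle u,x\rangle$. The vector $u$ is uniform among those with $s\le\sqrt p$ nonzero entries, each equal to $\pm1/\sqrt s$. Extend $Q$ by making the features independent of $T$.

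Say that a statistic has *degree* at most $t$ if it is a sum of square-integrable functions, each depending on all of $T$ and on at most $t$ feature vectors. This is a form of coordinate degree (Kunisky, 2024). The calculation below follows the one for sparse PCA in Ding et al. (2024).

**Theorem 10.**

*(a) If $\lambda\ge1+\kappa$ and $n\ge C_\delta s\log p$, then $\pm u$ can be recovered in polynomial time with probability $1-\delta$.*

*(b) If $\lambda\le1-\kappa$ and $nt\le s^2/C$, then every statistic $\phi$ of degree at most $t$ satisfies $|\mathbb E\phi|\le C(\mathbb E_Q\phi^2)^{1/2}$.*

**Proof.** (a) By Theorem 3, the vectors $\hat y_vx_v$ are conditionally i.i.d. with mean $\theta\sqrt{2/\pi}\,u$ and subgaussian coordinates. Their average has error $C_\delta\sqrt{\log p/n}$ in every coordinate. Its $s$ largest coordinates in absolute value, with their signs, determine $\pm u$.

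(b) Write $L=\sum_{S\subseteq[n]}L_S(T)\prod_{v\in S}y_v$. The likelihood ratio of the data with respect to $Q$ is
$$\sum_SL_S(T)\,\mathbb E_u\prod_{v\in S}\operatorname{sign}\langle u,x_v\rangle.$$
These terms are mutually orthogonal, and those with $|S|>t$ are orthogonal to $\phi$.

Two independent targets $u,u'$ give labels with correlation $\rho=\frac2\pi\arcsin\langle u,u'\rangle$. We have $|\rho|\le O/s$, where $O$ is the size of the intersection of their supports. The factorial moments of $O$ are at most $(s^2/p)^j\le1$, so $\mathbb EO^k\le k!$. Also, $\sum_{|S|=k}\mathbb E_QL_S^2\le G_k(\lambda)/k!$, with $\mu=0$.

By (5), the terms with $|S|\le t$ have total squared norm at most $C\sum_{k\le t}(Cnk/s^2)^{k/2}$. This is bounded under the stated condition. The Cauchy–Schwarz inequality completes the proof. ∎

Thus $O(s\log p)$ examples suffice above the threshold. Below it, statistics of logarithmic degree need nearly $s^2$ examples even to detect the signal. Part (b) is the customary evidence of hardness; it is not a lower bound for all polynomial-time algorithms.

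## 7. Conclusion

We showed that the cost of reducing noisy pairwise learning to supervised learning changes sharply at the Kesten–Stigum threshold. Under uniform noise of rate $\eta$, the critical number of comparisons per example is $(1-2\eta)^{-2}$. With more comparisons, one risk minimization achieves the supervised rate $\sqrt{d/n}$, without noise rate estimation and even for balanced classes. With fewer, oracle-efficient learners need $\Theta(d/(\pi_+-\pi_-)^2)$ examples in the worst case, although $O(d)$ examples determine the classifier. The critical case $\lambda=1$ and the case of more than two classes remain open.
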